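\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{The generalized vertex cover problem and its variations:\\ a short proof of equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the theorem of Pandey and Punnen that the generalized vertex cover problem, two of its special cases, and unconstrained binary quadratic programming are equivalent. We derive it, for arbitrary real weights, from the fact that a line passes through any two points. The argument is a symmetric form of the known technique of reparameterization and requires no coefficient to be computed. It also gives their equivalence theorems for bipartite graphs, vertex covers and independent sets. A short proof of half-integrality for the linear programming relaxation is included.
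\end{abstract}

\section{Introduction}

Consider a simple graph $G=(V,E)$ on $V=\{1,\ldots,n\}$, in which each vertex $i$ carries a real weight $c_i$ and each edge $e$ carries real weights $q_e^0,q_e^1,q_e^2$. A set $U\subseteq V$ pays $c_i$ for each of its vertices, and pays $q_e^k$ for the edge $e$ if it contains exactly $k$ end points of $e$. The \textit{generalized vertex cover problem} (GVC) asks for a set minimizing the total
\[
f(U)=\sum_{i\in U}c_i+\sum_{e\in E}q_e^{|e\cap U|}.
\]
Following \cite{PP}, we write GVC1 for the case where $q_e^1=q_e^2=0$ on all edges, and GVC2 for the case where $q_e^0=q_e^1=0$ on all edges. The general problem is due to Hassin and Levin \cite{HL}. Under sign restrictions, GVC1 was studied by Hochbaum \cite{H} and Bar-Yehuda et al.\ \cite{BHR}, and GVC2 by Hochbaum and Pathria \cite{HP}.

The data of the \textit{unconstrained binary quadratic programming problem} (UBQP) are a vector $a$ and a symmetric matrix $Q$ with zero diagonal. It asks for the minimum of $a^Tx+x^TQx$ over $x\in\{0,1\}^n$. Its bipartite version (BQP01) asks for the minimum of $a^Tx+b^Ty+x^TQy$ over binary vectors $x$ and $y$, where $Q$ is now any rectangular matrix.

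We identify sets with their incidence vectors and store matrices by their nonzero entries. Two problems are called \textit{equivalent} if every instance of either can be converted, in linearly many arithmetic operations, into an instance of the other that has the same feasible solutions and the same objective function up to an additive constant. In particular, the two instances have the same optimal solutions.

The main result of Pandey and Punnen \cite[Theorems 2.1 and 2.3]{PP} is that GVC, GVC1, GVC2 and UBQP are equivalent. They write down the new weights and verify them through identities for sums over the uncovered, singly covered and doubly covered edges, with further calculations for the variations. Earlier, Kochenberger et al.\ \cite{KLGW} had modelled GVC as a UBQP. The standard route to such a model is to write each edge cost as a multilinear polynomial and collect terms \cite{BH}. A second expansion, in complemented variables, then gives GVC1.

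The closest earlier argument, and the shortest we know, is \textit{reparameterization} of pairwise energies; see Kolmogorov and Zabih \cite{KZ} and Weller and Jebara \cite[Sections 2.5 and 2.6]{WJ}. There an edge cost is a $2\times2$ table, and a constant, a row shift and a column shift are taken out of it so as to leave a single nonzero entry. We take from that work the idea of moving cost from an edge to its end points.

Our simplification is to treat the two end points together. The table then collapses to three points in the plane, and the three shifts become the subtraction of one line. It is enough that this line exists, so the proof needs no expansion, no summation identity and no formula for the new weights. The same step reaches both GVC1 and GVC2, and it yields all seven equivalence theorems of \cite{PP}. The saving is large relative to \cite{PP}. Relative to general reparameterization it is modest, and we claim no new technique.

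Section 2 contains the proof, the explicit weights and the bipartite case. Section 3, which is independent of the rest, treats half-integrality. Section 4 deals with vertex covers and independent sets.

\section{Complexity and solvable cases}

\begin{thm}[{\cite[Theorems 2.1 and 2.3]{PP}}]\label{main}
The four problems GVC, GVC1, GVC2 and UBQP are pairwise equivalent.
\end{thm}

\begin{proof}
Fix an edge $e$, and let $\ell(k)=\alpha+\beta k$ be the line through any two of the three points $(k,q_e^k)$. Subtract $\ell(k)$ from each $q_e^k$, and add $\beta$ to the weight of each end point of $e$. The two chosen edge weights become zero. A set containing $k$ end points of $e$ now pays $\alpha+\beta k$ less for the edge and $\beta k$ more for its vertices, so $f$ drops by the constant $\alpha$.

Doing this on every edge with the points $k=1,2$ gives an instance of GVC1, and with the points $k=0,1$ an instance of GVC2. Conversely, both are special cases of GVC.

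Finally, GVC2 and UBQP differ only in notation. The objective of GVC2 is $\sum_i c_ix_i+\sum_{ij\in E}q_{ij}^2x_ix_j$, so their data correspond by $c_i=a_i$ and $q_{ij}^2=2Q_{ij}$, with $Q_{ij}=0$ for non-edges.
\end{proof}

We call the operation in the first paragraph \textit{clearing} the two chosen weights. It leaves the graph unchanged.

The explicit weights were not needed above, but they can be read off the line. With $\Delta_e=q_e^0-2q_e^1+q_e^2$, the three possible choices are as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
weights cleared & intercept $\alpha_e$ & slope $\beta_e$ & remaining edge weight\\
\midrule
$q_e^1,\ q_e^2$ & $2q_e^1-q_e^2$ & $q_e^2-q_e^1$ & $\Delta_e$\\[2pt]
$q_e^0,\ q_e^1$ & $q_e^0$ & $q_e^1-q_e^0$ & $\Delta_e$\\[2pt]
$q_e^0,\ q_e^2$ & $q_e^0$ & $(q_e^2-q_e^0)/2$ & $-\Delta_e/2$\\
\bottomrule
\end{tabular}
\end{center}
In each case vertex $i$ ends with weight $c_i+\sum_{e\ni i}\beta_e$, and the new objective is $f-\sum_e\alpha_e$. The first two rows are exactly the reductions of \cite{PP}, so whatever follows from their particular form is retained. The third row turns GVC into a cut problem. With the classical network construction (see Picard and Ratliff \cite{PR}), it gives one of the solvable cases in \cite[Corollary 2.4]{PP}.

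\begin{cor}
If $\Delta_e\le0$ for every edge $e$, one minimum cut computation solves GVC.
\end{cor}

\begin{proof}
Clear $q_e^0$ and $q_e^2$ on every edge, and use the remaining weight $-\Delta_e/2\ge0$ as the capacity of $e$. Let $c_i'$ be the new vertex weights. Add a source $s$ and a sink $t$. Join $i$ by an edge of capacity $|c_i'|$ to $s$ if $c_i'<0$, and to $t$ otherwise. The capacity of the cut with source side $U\cup\{s\}$ is the new objective value of $U$ plus the constant $\sum_{i:\,c_i'<0}|c_i'|$.
\end{proof}

\subsection{Bipartite graphs}

\begin{thm}[{\cite[Theorem 2.8]{PP}}]
When restricted to bipartite graphs, each of GVC, GVC1 and GVC2 is equivalent to BQP01.
\end{thm}

\begin{proof}
Clearing keeps the graph, so the three restricted problems are equivalent. Write $x$ and $y$ for the incidence vectors of $U$ on the two sides, and $a$ and $b$ for the vertex weights there. The objective of GVC2 is then $a^Tx+b^Ty+x^TQy$, where $Q_{ij}=q_{ij}^2$ on edges and $Q_{ij}=0$ elsewhere. Every instance of BQP01 arises in this way.
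\end{proof}

\section{Integer programming formulations}

The integer program for GVC in \cite{PP} has a variable $x_i$ for each vertex. For each edge $ij$, variables $y_{ij}$ and $z_{ij}$ indicate that both end points, or neither, are selected. Its linear programming relaxation, GVC-LP, has the constraints $0\le x_i\le1$ for $i\in V$ and
\begin{gather}
y_{ij}\ge0,\qquad y_{ij}\ge x_i+x_j-1,\qquad y_{ij}\le x_i,\qquad y_{ij}\le x_j,\label{bounds}\\
z_{ij}=1-x_i-x_j+y_{ij}\label{z}
\end{gather}
for $ij\in E$. The bounds $0\le z_{ij}\le1$ follow from these.

Theorem 3.2 of \cite{PP} states that $x$ is half-integral at every extreme point. The proof there perturbs $x$ in two opposite directions and sets $y_{ij}=\min\{x_i,x_j\}$ at both new points. Their midpoint need not be the original point, as the feasible values $x_i=x_j=\frac14$, $y_{ij}=0$ show. The statement is nevertheless true, and for all variables. Without $z$, this polytope is the standard relaxation of the Boolean quadric polytope, whose half-integrality is due to Padberg \cite{P}.

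The proof below condenses the usual analysis of tight constraints. A recent version of that analysis, for a closely related polytope, is given by Dentes and Lu \cite[Appendix A.2]{DL} and works through the components of an auxiliary graph. We use a single substitution instead.

\begin{thm}
Every coordinate of an extreme point $(x,y,z)$ of GVC-LP lies in $\{0,\frac12,1\}$.
\end{thm}

\begin{proof}
Obtain $x'$ from $x$ by replacing each non-integral entry with $\frac12$. An equality between two of the four bounds in \eqref{bounds} is one of
\[
x_i=0,\qquad x_j=0,\qquad x_i=1,\qquad x_j=1,\qquad x_i=x_j,\qquad x_i+x_j=1,
\]
and each of these holds at $x'$ if it holds at $x$. Hence the bounds attained by $y_{ij}$ still have a common value at $x'$. Let $y_{ij}'$ be this value, or $0$ if no bound is attained, and define $z'$ by \eqref{z}.

The point $(x',y',z')$ is half-integral and satisfies with equality every constraint that is tight at $(x,y,z)$. An extreme point is the only solution of the linear equations given by its tight constraints, so the two points coincide.
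\end{proof}

\section{Other special cases}

The problem VCPNEW of \cite{PP} minimizes $f$ over the vertex covers of $G$. Its special cases with $q^1=0$ and with $q^2=0$ are called VCOP and VCUP. Imposing both conditions gives the minimum weight vertex cover problem (MWVCP), with real vertex weights.

\begin{thm}[{\cite[Theorems 4.1 and 4.2]{PP}}]
The four problems VCPNEW, VCOP, VCUP and MWVCP are pairwise equivalent.
\end{thm}

\begin{proof}
Clear $q_e^1$ and $q_e^2$ on every edge. A vertex cover never pays $q_e^0$, so this turns any of the four problems into MWVCP, which is a special case of each.
\end{proof}

Likewise, ISPNEW maximizes $f$ over the independent sets of $G$. Its special cases with $q^1=0$ and with $q^0=0$ are ISOP and ISUP. Imposing both conditions gives the maximum weight independent set problem (MWISP).

\begin{thm}[{\cite[Theorems 4.4 and 4.5]{PP}}]
The four problems ISPNEW, ISOP, ISUP and MWISP are pairwise equivalent.
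\end{thm}

\begin{proof}
Clear $q_e^0$ and $q_e^1$ on every edge. An independent set never pays $q_e^2$, so this turns any of the four problems into MWISP, which is a special case of each.
\end{proof}

\section{Conclusion}

Any two of the three weights of an edge can be removed by subtracting the line through them and charging its slope to the end points. All the equivalence theorems of \cite{PP} follow from this one step. When every set is feasible, one weight per edge remains and the problem is quadratic. When only vertex covers or only independent sets are feasible, the remaining weight is never paid and the objective is linear.

\end{document}
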